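# SURVIVAL FUNCTION ESTIMATION UNDER INTERVAL CENSORING CASE 2 WHEN THE TWO INSPECTIONS ARE NOT LINKED

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares estimator of Bouaziz, Brunel and Comte for interval censoring case 2 never uses which first inspection goes with which second one. We determine what this pairing is worth. The inspection times lie in a compact window. Their joint density has bounded marginals, grows at most like the inverse of the gap, and satisfies mild regularity conditions. We work near a survival function with negative derivative. We show that, without the pairing, the Fisher information at the frequencies relevant for estimation is to first order that of independent current status data. No estimator that ignores the pairing can therefore obtain the logarithmic gain of the non-separated case. On local Sobolev balls of integer order $\alpha\ge2$, and for a pooled inspection density bounded away from zero, we find the exact asymptotic minimax risk. A tapered least squares estimator attains it. Suppose in addition that the joint density is bounded, and bounded away from zero near the diagonal, and that pairs are disclosed independently with probability at most $1/2$. The critical number of links for improving the rate is then $n/\log n$ for links chosen at random, $n^{2\alpha/(2\alpha+1)}$ if the choice may use the inspection times, and $n^{(2\alpha-1)/(2\alpha+1)}$ if it may also use the outcomes.

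MSC 2020 subject classification: 62N02, 62G05, 62C20.

Keywords and phrases: Broken sample, Fisher information, interval censoring, minimax risk, record linkage.

## 1. Introduction

Consider $n$ independent subjects whose lifetimes $X_i$ have survival function $S$. Subject $i$ is inspected at two times $L_i<U_i$, independent of $X_i$. Interval censoring case 2 reports $(L_i,U_i,\delta_i)$, where $\delta_i=-1,0,1$ according as $X_i\le L_i$, $L_i<X_i\le U_i$ or $X_i>U_i$. Equivalently, each subject produces two records,

$$A_i=(L_i,Y_i),\quad B_i=(U_i,Z_i),\qquad Y_i=\mathbb 1_{X_i>L_i},\quad Z_i=\mathbb 1_{X_i>U_i}.$$

Bouaziz et al. (2019) estimate $S$ by minimizing, over a finite-dimensional space, a contrast equal up to an additive constant to

$$\frac1n\sum_{i=1}^n\big[(Y_i-t(L_i))^2+(Z_i-t(U_i))^2\big].\tag{1}$$

They observe that their estimator misses a logarithmic factor which other methods obtain when $L_i$ and $U_i$ can be close. Now (1) is unchanged when the $B_i$ are permuted. Is the logarithm lost because of least squares, or is it lost by every method that forgets the pairing? If the latter, how many links must be restored to do better? The same questions arise when a cohort is tested twice and the results are stored without identifiers.

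For linked data, Birgé (1999) obtained the pointwise rate $(n\log n)^{-1/3}$ in the non-separated case, where the density of $(L_i,U_i)$ is positive on the diagonal; see also Groeneboom and Ketelaars (2011). With a single inspection (current status data) the rate is $n^{-1/3}$. Several procedures besides (1) ignore the pairing. They include the pseudo-likelihood methods of Wellner and Zhang (2000) and Sen and Banerjee (2007), and the isotonic minimizer of (1) studied by Groeneboom (2025). These converge at rate $n^{-1/3}$, but results on particular estimators do not exclude a better use of the same records.

Two unordered lists drawn from a bivariate law form a *broken sample* (DeGroot et al., 1971). The lists are dependent, and their likelihood is a sum over $n!$ matchings. Bai and Hsing (2005) and Jiao et al. (2025) determined when this dependence can be detected. Closest to our method, Harchaoui et al. (2020) showed that the conditional expectation of $\sum_i\eta(A_i,B_i)$ given the lists is additive to first order. Their function $\eta$ is fixed, and their assumptions include a square-integrable density with respect to the product of the marginals. A nonparametric lower bound requires scores that change with $n$. Here their variance tends to infinity, which is the source of the logarithm. Our designs also need not be square-integrable. We know of no earlier minimax bound for unlinked interval censored data.

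We work on a compact window, under Assumptions (A1)–(A2) below, which allow both separated and non-separated designs. Our main tool is an information bound that is uniform in the frequency of the perturbation. It is proved by exchanging second records between subjects, an operation that the unlinked data cannot detect. It shows that the logarithm cannot be obtained without the pairing.

On local Sobolev balls of integer order at least two, with $f_L+f_U$ bounded away from zero, the loss is complete. The unlinked minimax risk is that of $2n$ independent current status observations, constant included, and the tapered minimizer of (1) attains it. This holds even for designs under which linked data converge faster by a power of $n$.

Section 2 gives the information bound and its pointwise consequence. Section 3 gives the exact minimax risk, and Section 4 the critical numbers of links. All proofs are in Section 5.

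## 2. Unlinked data and their information

2.1. **Observation scheme.** We treat unlinked and partly linked data together. A *disclosure rule* is a known measurable function $q(l,u,\delta)$ with values in $[0,1]$. Each subject receives a mark $D_i\in\{0,1\}$ with

$$\mathbb P(D_i=1\mid A_i,B_i)=q(L_i,U_i,\delta_i),$$

and the $O_i=(A_i,B_i,D_i)$ are i.i.d. The data $\mathcal D_n$ consist of three unordered lists: the pairs $(A_i,B_i)$ with $D_i=1$, the $A_i$ with $D_i=0$, and the $B_i$ with $D_i=0$. Thus $q=0$ gives unlinked data and $q=1$ gives the usual case 2 model.

2.2. **Notation and assumptions.** The pair $(L_1,U_1)$ has a density $h$ on $T=\{(l,u):0<l<u<1\}$, with marginals $f_L,f_U$. We put $w=f_L+f_U$. We call $x\in(0,1)$ *regular* if, on the intersection of $T$ with some neighbourhood of $(x,x)$, the function $h$ either vanishes or is bounded away from zero. Throughout, we assume:

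- **(A1)** $h$ is continuous at almost every point, $w$ is bounded, and $(u-l)h(l,u)$ is bounded.
- **(A2)** All but finitely many points of $(0,1)$ are regular.

The growth condition in (A1) holds, for instance, if $f_L$ is bounded and the conditional density of $U_1-L_1$ given $L_1$ is nonincreasing. Some restriction on the design is needed, since with a deterministic gap the pairing can be read off the lists. Our lower bounds hold even if $h$ is known.

We write $\|\cdot\|$ for the unweighted $\mathbb L^2$ norm, and $\|t\|_{L+U}^2=\int t^2w$. Norms of functions of time are taken on $[0,1]$, and double integrals are over $T$ unless otherwise stated.

Fix a survival function $S_0$ which is $C^1$ on $[0,1]$, with $S_0'<0$ on $(0,1)$. Let $\mathcal C$ be the set of survival functions such that

$$S(l)-S(u)\ge\tfrac12\,(S_0(l)-S_0(u)),\qquad 0\le l<u\le1.$$

With respect to Lebesgue and counting measures, the density of $(A_1,B_1)$ at $a=(l,y)$, $b=(u,z)$ is

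$$p(a,b)=h(l,u)\times\begin{cases}1-S(l),&(y,z)=(0,0),\\ S(l)-S(u),&(y,z)=(1,0),\\ S(u),&(y,z)=(1,1),\end{cases}\tag{2}$$

and it is zero for $(y,z)=(0,1)$. Let $t$ be Lipschitz with compact support in $(0,1)$. The score of one subject along $S+\theta t$, at $\theta=0$, is

$$s=-\frac{t(L)}{1-S(L)}\mathbb 1_{\delta=-1}+\frac{t(L)-t(U)}{S(L)-S(U)}\mathbb 1_{\delta=0}+\frac{t(U)}{S(U)}\mathbb 1_{\delta=1}.$$

The Fisher information of the data in the direction $t$ is

$$I_n(S,t)=\operatorname{Var}\,\mathbb E\Big[\sum_{i=1}^ns(O_i)\,\Big|\,\mathcal D_n\Big].$$

Finally, set

$$\mathcal E_q(S,t)=\iint q(l,u,0)\,\frac{(t(l)-t(u))^2}{S(l)-S(u)}\,h(l,u)\,dl\,du.$$

For $q=1$ and a bounded non-separated design, this form is of order $\log j$ on an oscillation of frequency $j$ and unit amplitude.

2.3. **The information bound.**

**Theorem 1.** *Assume (A1), and let $J\subset(0,1)$ be a compact set of regular points. All perturbations below are Lipschitz and supported in $J$, and all rules are bounded by $1/2$.*

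*(i) There is $C=C(h,S_0,J)$ such that, for all $n\ge2$, $S\in\mathcal C$, $q$ and $t$,*

$$I_n(S,t)\le C\big(n\|t\|_{L+U}^2+\|t\|\,\|t'\|\big)+2n\,\mathcal E_q(S,t).$$

*(ii) Let $S_n\in\mathcal C$ converge uniformly to $S_0$, and let $q_n$ satisfy $\mathbb P_{S_n}(D_1=1)\to0$. Let $t_n$ be uniformly bounded and tend weakly to zero in $\mathbb L^2$, with $\|t_n'\|=o(n)$. Then, with $\mathcal E_n=\mathcal E_{q_n}(S_n,t_n)$,*

$$\frac1nI_n(S_n,t_n)=\int\frac{t_n^2\,w}{S_0(1-S_0)}+\mathcal E_n+o(1+\mathcal E_n).$$

Multiplied by $n$, the integral in (ii) is the information of $2n$ independent current status observations with inspection density $w/2$. The only other first-order contribution comes from disclosed subjects whose event falls between their two inspections.

2.4. **Discussion about the logarithm.** The singular form $\mathcal E_q$ vanishes when $q=0$. This has the following consequence, where Hölder order one means Lipschitz.

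**Corollary 1.** *Assume (A1) and $q=0$. Let $x_0$ be regular, $\alpha\ge1$ and $R>0$. There is $c>0$ such that, for large $n$,*

$$\inf_{\widehat S}\ \sup_S\ \mathbb P_S\Big(|\widehat S(x_0)-S(x_0)|\ge c\,n^{-\alpha/(2\alpha+1)}\Big)\ge c.$$

*The infimum is over all estimators based on $\mathcal D_n$. The supremum is over the survival functions for which $S-S_0$ lies in the Hölder ball of order $\alpha$ and radius $R$.*

For $\alpha=1$, Birgé's rate is thus out of reach of every estimator that ignores the pairing.

## 3. Exact minimax risk

3.1. **The tapered estimator.** Let $\varphi_0=1$, $\varphi_j(x)=\sqrt2\cos(\pi jx)$ and $\Sigma_M=\operatorname{span}(\varphi_0,\dots,\varphi_{M-1})$. Write

$$a_j(g)=\int_0^1g\varphi_j,\qquad |g|_\alpha^2=\sum_{j\ge1}(\pi j)^{2\alpha}a_j(g)^2.$$

For $R>0$, let $\mathcal S_n$ be the set of survival functions with $|S-S_0|_\alpha\le R$ and $\|S-S_0\|_\infty\le1/\log n$. The minimax risk under the rule $q$ is

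$$\mathcal R_n(q)=\inf_{\widehat S}\sup_{S\in\mathcal S_n}\mathbb E_S\|\widehat S-S\|^2.$$

Define $V$, $m=m_n$ and $r_n$ by

$$V=\int_0^1\frac{S_0(1-S_0)}{w},\qquad m^{2\alpha+1}=\frac{(\alpha+1)(2\alpha+1)R^2n}{\alpha\pi^{2\alpha}V},\qquad r_n=\frac{\alpha}{\alpha+1}\frac{Vm}{n}.\tag{3}$$

Explicitly,

$$r_n=\big((2\alpha+1)R^2\big)^{1/(2\alpha+1)}\Big(\frac{\alpha V}{\pi(\alpha+1)n}\Big)^{2\alpha/(2\alpha+1)}.$$

Let $\sum_{j<M}\hat a_j\varphi_j$ minimize (1) over $\Sigma_M$, with $M=\lceil m\log n\rceil$. We use the weights of Pinsker (1980), leaving the lowest frequencies untouched:

$$\lambda_j=1\ \text{ for }j\le m/\log n,\qquad \lambda_j=(1-(j/m)^\alpha)_+\ \text{ otherwise}.$$

Let $\widetilde S$ be $\sum_j\lambda_j\hat a_j\varphi_j$, truncated to take values in $[0,1]$.

**Theorem 2.** *Assume (A1)–(A2) and $\inf_{(0,1)}w>0$. Let $\alpha\ge2$ be an integer and $|S_0|_\alpha<\infty$. Then*

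$$\mathcal R_n(0)\sim\sup_{S\in\mathcal S_n}\mathbb E_S\|\widetilde S-S\|^2\sim r_n.$$

**Remark 1.** The constant depends on $h$ only through $w$, so it does not distinguish separated from non-separated designs. The same proof, with the cross terms absent, gives $r_n$ for $2n$ independent current status observations with density $w/2$.

**Remark 2.** The condition $|S_0|_\alpha<\infty$ includes the boundary conditions of the cosine basis. It is used only for upper bounds. The estimator $\widetilde S$ is not adaptive, since $m$ depends on $\alpha$, $R$ and $V$.

3.2. **Discussion about rates.** For comparison, we record an elementary bound for linked data. It uses weighted differences, as in Birgé (1999).

**Proposition 1.** *Under the assumptions of Theorem 2, suppose that $h(l,u)\ge c(u-l)^{\beta-1}$ for $u-l<\varepsilon_0$, where $c,\varepsilon_0>0$ and $0<\beta\le1$. Then*

$$\mathcal R_n(1)=\begin{cases}O\big((n\log n)^{-2\alpha/(2\alpha+1)}\big),&\beta=1,\\ O\big(n^{-2\alpha/(2\alpha+\beta)}\big),&\beta<1.\end{cases}$$

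Both Theorem 2 and Proposition 1 apply to $h(l,u)=\beta(\beta+1)(u-l)^{\beta-1}$. For small $\beta$ the linked rate is close to the parametric one, while the unlinked rate remains $n^{-2\alpha/(2\alpha+1)}$.

For $\beta\le1/2$, this design has infinite $\chi^2$-information. By Theorem 2 of Jiao et al. (2025), the two lists can then be distinguished from two independent samples with vanishing error probabilities. So our Theorem 2 does not follow from contiguity to independent samples.

## 4. How many links are needed

The *cost* of a rule is the expected number $n\mathbb P_{S_0}(D_1=1)$ of disclosed links. We consider three families of rules, all with values in $[0,1/2]$. This cap ensures that enough undisclosed subjects of every type remain to be exchanged.

| Family of rules | Critical cost $K_n^*$ |
|---|---|
| $q$ constant | $n/\log n$ |
| $q$ a function of $(l,u)$ | $n^{2\alpha/(2\alpha+1)}$ |
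| $q$ a function of $(l,u,\delta)$ | $n^{(2\alpha-1)/(2\alpha+1)}$ |

**Theorem 3.** *Under the assumptions of Theorem 2, suppose that $h\ge c_0>0$ on $T\cap\{u-l<\varepsilon_0\}$ for some $\varepsilon_0>0$. For the first family, suppose also that $h$ is bounded. Then, in each family:*

*(i) every sequence of rules with cost $o(K_n^*)$ satisfies $\mathcal R_n(q_n)\sim r_n$;*

*(ii) if $K_n/K_n^*\to\infty$, some sequence of rules with cost at most $K_n$ satisfies $\mathcal R_n(q_n)=o(r_n)$.*

Below the critical cost, the links do not even improve the constant, and $\widetilde S$ remains asymptotically minimax. For $\alpha=2$, the three critical costs are $n/\log n$, $n^{4/5}$ and $n^{3/5}$. We do not determine the constant when the cost is exactly of order $K_n^*$.

## 5. Proofs

The positive constants $c,C$ may change from line to line.

5.1. **Proof of Theorem 1.** Uniformly over $S\in\mathcal C$,

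$$S(1-S)\ge c\ \text{ on }J,\qquad S(l)-S(u)\ge c(u-l)\ \text{ if }l\in J\text{ or }u\in J.\tag{4}$$

For a square-integrable function $\phi$ of one subject, put

$$N_n(\phi)^2=\operatorname{Var}\,\mathbb E\Big[\sum_i\phi(O_i)\,\Big|\,\mathcal D_n\Big].$$

This defines a seminorm, with $N_n(\phi)^2\le n\mathbb E\phi^2$ and $I_n(S,t)=N_n(s)^2$. Let $p_0=(1-q)p\ge p/2$ be the subdensity of an undisclosed subject. For a function $r(a,b)$, write $r_A=\int r\,db$ and $r_B=\int r\,da$. These integrals include summation over the binary coordinates.

The first lemma says that the part of $N_n$ of order $\sqrt n$ is controlled by marginals alone.

**Lemma 1.** *Let $I,I',I_0,I_0'$ be compact intervals of positive length. Suppose that $I_0\times I_0'$, $I\times I_0'$ and $I_0\times I'$ lie in $T$, and that $h$ is bounded away from zero on them. If $\phi(a,b)$ vanishes unless $(l,u)\in I\times I'$, and $r=\phi p_0$, then*

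$$N_n((1-D)\phi)\le C\Big[\sqrt n\,(\|r_A\|+\|r_B\|)+\|r\|+(\mathbb E\phi^2)^{1/2}\Big].$$

*The constant does not depend on $n\ge2$, $\phi$, $S\in\mathcal C$ or $q\le1/2$.*

Let $s^*=s\mathbb 1_{\delta=0}$ and $\Delta_\varepsilon=T\cap\{u-l\le\varepsilon\}$. The second lemma removes the denominator $S(l)-S(u)$ near the diagonal.

**Lemma 2.** *There are $\varepsilon_1>0$ and $C$, depending only on $h,S_0,J$, such that for $\varepsilon\le\varepsilon_1$,*

$$N_n\big((1-D)s^*\mathbb 1_{\Delta_\varepsilon}\big)^2\le Cn\iint_{\Delta_\varepsilon}(t(l)-t(u))^2h+C\|t\|\,\|t'\|.$$

*Part (i).* With $\Delta=\Delta_{\varepsilon_1}$, write

$$s=Ds^*\mathbb 1_\Delta+(1-D)s^*\mathbb 1_\Delta+(s-s^*\mathbb 1_\Delta).$$

The first term has second moment at most $\mathcal E_q(S,t)$. By (4), the last has second moment at most $C\|t\|_{L+U}^2$. For the middle term, use Lemma 2 and $\iint(t(l)-t(u))^2h\le2\|t\|_{L+U}^2$. The triangle inequality gives (i).

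*Part (ii).* We drop the index $n$ from $S_n,t_n,q_n$. Introduce the score that independent records would have,

$$s^0=\frac{t(L)(Y-S(L))}{S(L)(1-S(L))}+\frac{t(U)(Z-S(U))}{S(U)(1-S(U))},$$

and decompose

$$s=(s^0+Ds^*)+D(s-s^*-s^0)+(1-D)(s-s^0).\tag{5}$$

By (4), $s^0$ and $s-s^*$ are uniformly bounded. Since $\mathbb P(D=1)\to0$, the second term of (5) has seminorm $o(\sqrt n)$.

The sum over subjects of the first term is a function of $\mathcal D_n$. Its squared seminorm is therefore $n\operatorname{Var}(s^0+Ds^*)$. As $\operatorname{Cov}(Y,Z\mid L,U)=S(U)(1-S(L))$, we have

$$\mathbb E(s^0)^2=\int\frac{t^2w}{S(1-S)}+2\iint\frac{t(l)t(u)}{S(l)(1-S(u))}\,h.$$

We may replace $S$ by $S_0$ at a cost $o(1)$. The double integral then tends to zero. Indeed, $t_n\otimes t_n$ is bounded and its integral against any product of bounded functions tends to zero, so the same holds against any integrable function.

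Moreover $\mathbb Es^0=0$ and $\mathbb E(Ds^*)^2=\mathcal E_n$. Both $|\mathbb E(Ds^*)|$ and $|\mathbb E(Ds^*s^0)|$ are at most $C(\mathbb P(D=1)\mathcal E_n)^{1/2}$. Hence

$$\operatorname{Var}(s^0+Ds^*)=\int\frac{t^2w}{S_0(1-S_0)}+\mathcal E_n+o(1+\mathcal E_n).$$

It remains to prove that

$$N_n((1-D)(s-s^0))=o(\sqrt n).\tag{6}$$

Fix $\varepsilon\le\varepsilon_1$. Among the closed dyadic squares of a given generation, keep those that lie in $T\setminus\Delta_\varepsilon$ and on which $\inf h>0$. Every continuity point of $h$ in $T\setminus\Delta_\varepsilon$ at which $h>0$ is covered in all sufficiently fine generations. We can thus fix a generation for which the uncovered part $G$ of $T\setminus\Delta_\varepsilon$ satisfies $\iint_Gh\le\varepsilon^2$. We split (6) over $\Delta_\varepsilon$, $G$ and the finitely many squares.

On $\Delta_\varepsilon$, Lemma 2 and the boundedness of $t$ and $s-s^*-s^0$ give a squared seminorm at most $Cn\iint_{\Delta_\varepsilon}h+o(n)$.

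On $G$, (4) gives $\mathbb E[(s-s^0)^2\mid L,U]\le C/\varepsilon$, so the squared seminorm is at most $Cn\varepsilon$. Neither constant depends on $\varepsilon$.

On a square $Q=I\times I'$, apply Lemma 1 with $I_0=I$, $I_0'=I'$ and $\phi=(s-s^0)\mathbb 1_Q$. Both $\phi$ and $r=\phi p_0$ are bounded uniformly in $n$. Summing (2) over the binary coordinates gives

$$(\phi p)_A(l,y)=-(2y-1)(1-S(l))\int\frac{t(u)}{1-S(u)}\,(h\mathbb 1_Q)(l,u)\,du,$$

$$(\phi p)_B(u,z)=-(2z-1)S(u)\int\frac{t(l)}{S(l)}\,(h\mathbb 1_Q)(l,u)\,dl.$$

These functions are uniformly bounded. They tend to zero pointwise, by the weak convergence of $t_n$ and the uniform convergence of $S_n$. Also $\|\phi pq\|^2\le C_Q\,\mathbb P(D=1)\to0$. Thus $\|r_A\|+\|r_B\|\to0$, and each square contributes $o(\sqrt n)$.

Altogether,

$$\limsup_n n^{-1/2}N_n((1-D)(s-s^0))\le C\Big(\iint_{\Delta_\varepsilon}h\Big)^{1/2}+C\sqrt\varepsilon.$$

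Letting $\varepsilon\to0$ proves (6). □

**Proof of Lemma 1.** We subtract from $\sum_i(1-D_i)\phi(A_i,B_i)$ a statistic whose conditional expectation is zero. The idea is analogous to the variational bound for the information of a marginal in Artstein et al. (2004). The exchange we use is the basic move on contingency tables with fixed margins (Diaconis and Sturmfels, 1998).

Let $e_A$ and $e_B$ be the uniform densities on $I_0\times\{y=1\}$ and $I_0'\times\{z=0\}$. A first record with $y=1$ is compatible with either outcome of a later inspection. A second record with $z=0$ is compatible with either outcome of an earlier one. By (2) and the hypotheses, $p_0(a,b)\ge c$ in each of the three cases

$$e_A(a)e_B(b)>0;\qquad l\in I,\ e_B(b)>0;\qquad e_A(a)>0,\ u\in I'.\tag{7}$$

Define

$$\nu(a,b,a',b')=r(a,b)e_A(a')e_B(b')-r(a,b')e_A(a')e_B(b),$$

$$\psi(O_1,O_2)=(1-D_1)(1-D_2)\,\frac{\nu(A_1,B_1,A_2,B_2)}{p_0(A_1,B_1)\,p_0(A_2,B_2)}.$$

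By (7), $\nu$ vanishes wherever the denominator does, and

$$\mathbb E\psi^2\le C(\mathbb E\phi^2+\|r\|^2).\tag{8}$$

Exchanging $b$ and $b'$ changes the sign of $\nu$. Exchanging $B_i$ and $B_j$ leaves $\mathcal D_n$ unchanged when $D_i=D_j=0$. It follows that $\mathbb E[\psi(O_i,O_j)\mid\mathcal D_n]=0$ for $i\ne j$.

Put $\bar\psi(o)=\mathbb E\psi(o,O_1)+\mathbb E\psi(O_1,o)$. The Hoeffding decomposition reads

$$\frac1{n-1}\sum_{i\ne j}\psi(O_i,O_j)=\sum_i\bar\psi(O_i)+\frac1{n-1}\sum_{i\ne j}\psi_2(O_i,O_j),$$

where $\psi_2$ is centred in each argument and $\mathbb E\psi_2^2\le\mathbb E\psi^2$. Terms indexed by different unordered pairs are orthogonal. The last term therefore has second moment at most $2n\,\mathbb E\psi^2/(n-1)$. Conditioning on $\mathcal D_n$ gives

$$N_n(\bar\psi)^2\le4\,\mathbb E\psi^2.\tag{9}$$

Integrating $\nu$ over either subject shows that

$$(1-D)\phi-\bar\psi=(1-D)\,\frac{r_A\otimes e_B+e_A\otimes r_B-(\int r)\,e_A\otimes e_B}{p_0}.$$

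By (7), this function has second moment at most $C(\|r_A\|^2+\|r_B\|^2)$. Combining this with (8) and (9) proves the lemma. □

**Proof of Lemma 2.** By compactness, there are $\varepsilon_1,c>0$ with the following property. For every $x\in J$, the interval $H_x=[x-4\varepsilon_1,x+4\varepsilon_1]$ lies in $(0,1)$, and on $T\cap H_x^2$ either $h=0$ or $h\ge c$.

Cut $\Delta_\varepsilon$ into the pieces $l\in[k\varepsilon_1,(k+1)\varepsilon_1)$. The $k$th piece lies in $I\times I$, where $I=[k\varepsilon_1,(k+2)\varepsilon_1]$. It contributes nothing unless $I$ contains a point $x\in J$ with $h\ge c$ on $T\cap H_x^2$. In that case, apply Lemma 1 to the restriction $\phi$ of $s^*$ to the piece, with $I'=I$ and

$$I_0=[(k-2)\varepsilon_1,(k-1)\varepsilon_1],\qquad I_0'=[(k+3)\varepsilon_1,(k+4)\varepsilon_1].$$

These intervals, and the number of pieces, do not depend on $\varepsilon$.

Here $|r|\le h\,|t(l)-t(u)|\,\mathbb 1_{\Delta_\varepsilon}\mathbb 1_{(y,z)=(1,0)}$. By the Cauchy–Schwarz inequality,

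$$\|r_A\|^2+\|r_B\|^2\le2\|w\|_\infty\iint_{\Delta_\varepsilon}(t(l)-t(u))^2h.$$

By (4) and the growth condition in (A1),

$$\|r\|^2+\mathbb E\phi^2\le C\iint\frac{(t(l)-t(u))^2}{(u-l)^2}\le C\int_0^\infty\min\Big(\frac{4\|t\|^2}{g^2},\|t'\|^2\Big)dg=4C\|t\|\,\|t'\|.$$

Summing over the pieces completes the proof. □

5.2. **Proof of Corollary 1.** We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let $\theta$ have a compactly supported $C^1$ density $\rho$ with finite Fisher information $I(\rho)$. Suppose that $S_\theta=S+\theta t\in\mathcal C$ on an interval containing its support. For every bounded statistic $W$ of $\mathcal D_n$ and all constants $b_0,b_1$,

$$\mathbb E(W-b_0-b_1\theta)^2\ge\frac{b_1^2}{\mathbb EI_n(S_\theta,t)+I(\rho)}.\tag{10}$$

To check it here, note that the density of $(O_1,\dots,O_n)$ is polynomial in $\theta$. Integration by parts gives

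$$\mathbb E\Big[(W-b_0-b_1\theta)\Big(\sum_is(O_i)+\frac{\rho'}{\rho}(\theta)\Big)\Big]=b_1,$$

where $s$ is the score at $S_\theta$. Condition on $(\theta,\mathcal D_n)$ and apply the Cauchy–Schwarz inequality.

Now let $b=n^{-1/(2\alpha+1)}$ and $t(x)=\chi((x-x_0)/b)$, where $\chi$ is smooth, compactly supported and $\chi(0)=1$. The regular points form an open set, so for large $n$ the support of $t$ lies in a fixed compact set of regular points. For a small constant $c_1$ and $|\theta|\le c_1b^\alpha$, the function $S_0+\theta t$ belongs to $\mathcal C$ and to the class of the corollary.

Rescale a fixed prior to this interval, so that $I(\rho)\le Cb^{-2\alpha}$. Theorem 1(i) gives $I_n\le C(nb+1)\le Cb^{-2\alpha}$. By (10), the Bayes quadratic risk at $x_0$ is at least $cb^{2\alpha}$.

We may project any estimator onto the interval $S_0(x_0)\pm c_1b^\alpha$. This does not increase its error and bounds it by $2c_1b^\alpha$. The lower bound in probability follows. □

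5.3. **Proof of Theorem 2.**

*Lower bound.* We prove a statement that also serves for Theorem 3. Suppose that $q_n\le1/2$, that $\mathbb P_{S_0}(D_1=1)\to0$, and that, for every compact $J\subset(0,1)$,

$$\iint_{l\in J\text{ or }u\in J}q_n(l,u,0)\,\frac{\min(1,m(u-l))^2}{u-l}\,h\longrightarrow0.\tag{11}$$

We show that $\liminf\mathcal R_n(q_n)/r_n\ge1$. The prior is a localized version of Pinsker's, in the manner of Golubev and Nussbaum (1990).

Fix $\gamma\in(0,1)$. Let $J_k=[x_k,x_k+\ell]$ be the dyadic intervals of length $\ell$ that consist of regular points, and let $J$ be their union. Put

$$d_k=\Big(\frac1\ell\int_{J_k}\frac{w}{S_0(1-S_0)}\Big)^{-1}.$$

Jensen's inequality gives $\ell\sum_kd_k\le V$. By (A2), Lebesgue's differentiation theorem and Fatou's lemma, we can fix $\ell$ so that $\ell\sum_kd_k\ge(1-\gamma)V$.

Choose smooth functions $0\le\chi_k\le1$, supported in the interior of $J_k$, with $\int\chi_k\ge(1-\gamma)\ell$. For integers $j$ with $\gamma m\ell\le j<m\ell$, set

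$$c_{kj}(x)=\sqrt{2/\ell}\,\cos(\pi j(x-x_k)/\ell)\,\mathbb 1_{J_k}(x),\qquad t_{kj}=\chi_kc_{kj},$$

$$\tau_{kj}^2=(1-\gamma)\frac{d_k}{n}\big((m\ell/j)^\alpha-1\big).$$

Let $\theta_{kj}=\tau_{kj}\zeta_{kj}$. The $\zeta_{kj}$ are i.i.d., with a compactly supported $C^1$ density, second moment at most $1$ and Fisher information at most $1+\gamma$. Such a density is obtained by smoothly truncating the standard normal one. Put $S_\theta=S_0+\sum\theta_{kj}t_{kj}$.

There are $O(m)$ coefficients, each $O(n^{-1/2})$. Since $m=O(n^{1/5})$, we have, uniformly over the range of $\theta$,

$$\|S_\theta-S_0\|_\infty=O(m/\sqrt n),\qquad\|S_\theta'-S_0'\|_\infty=O(m^2/\sqrt n)=o(1).$$

Hence, for large $n$, $S_\theta\in\mathcal C$ and $\|S_\theta-S_0\|_\infty\le1/\log n$. Also, by (4), the density (2) under $S_\theta$ is at most twice that under $S_0$.

The function $S_\theta-S_0$ is smooth and compactly supported in $(0,1)$, so $|S_\theta-S_0|_\alpha=\|(S_\theta-S_0)^{(\alpha)}\|$. All frequencies are of order $m$. Leibniz's rule therefore gives

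$$|S_\theta-S_0|_\alpha^2\le(1+C/m)\sum_{k,j}(\pi j/\ell)^{2\alpha}\theta_{kj}^2.$$

By (3), the expectation of this sum is at most

$$(1-\gamma+o(1))\frac Vn\pi^{2\alpha}m^{2\alpha+1}\int_0^1(x^\alpha-x^{2\alpha})\,dx=(1-\gamma+o(1))R^2.$$

Its $O(m)$ terms are independent and each is $O(1/m)$. Hoeffding's inequality yields $\mathbb P(S_\theta\notin\mathcal S_n)\le e^{-cm}$. Estimators may be assumed to take values in $[0,1]$. Thus $\mathcal R_n(q_n)$ is at least the Bayes risk minus $e^{-cm}$.

By (4) and (11), $\mathcal E_{q_n}(S_\theta,t_{kj})\to0$ uniformly. Theorem 1(ii) applies along any sequence of choices of $(\theta,k,j)$. Together with the Riemann–Lebesgue lemma, it gives, uniformly,

$$I_n(S_\theta,t_{kj})\le(1+o(1))\frac n{d_k},\qquad\int t_{kj}c_{kj}\ge1-\gamma-o(1).$$

Apply (10) to $\theta_{kj}$, conditionally on the other coordinates, with $W=\int\widehat Sc_{kj}$. We obtain

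$$\mathbb E\Big(\int(\widehat S-S_\theta)c_{kj}\Big)^2\ge\Big(\frac{(1-\gamma)^3}{1+\gamma}-o(1)\Big)\frac{d_k}n\Big(1-\Big(\frac j{m\ell}\Big)^\alpha\Big).$$

The $c_{kj}$ are orthonormal. By Bessel's inequality, the Bayes risk is at least

$$\Big(\frac{(1-\gamma)^4}{1+\gamma}-o(1)\Big)\frac{Vm}n\int_\gamma^1(1-x^\alpha)\,dx.$$

Let $n\to\infty$ and then $\gamma\to0$ to conclude.

*Upper bound.* All estimates are uniform over $\mathcal S_n$. Let $\vec\varphi$ be the column vector $(\varphi_j)_{j<M}$, let $\vec a=(a_j(S))_{j<M}$, and let $S_M=\sum_{j<M}a_j(S)\varphi_j$. Define

$$\widehat\Psi=\frac1n\sum_i\big[\vec\varphi(L_i)\,{}^t\vec\varphi(L_i)+\vec\varphi(U_i)\,{}^t\vec\varphi(U_i)\big],\qquad\Psi=\mathbb E\widehat\Psi,$$

$$\xi=\frac1n\sum_i\big[\vec\varphi(L_i)(Y_i-S(L_i))+\vec\varphi(U_i)(Z_i-S(U_i))\big].$$

The eigenvalues of $\Psi$ are at least $\inf w$. The vector $\xi$ is centred, with $\mathbb E|\xi|^2\le8M/n$.

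Let $\Omega_n=\{\|\widehat\Psi-\Psi\|_{\rm op}\le n^{-1/10}\}$. Hoeffding's inequality, applied to each entry, gives

$$\mathbb P(\Omega_n^c)\le2M^2\exp(-cn^{4/5}/M^2)=o(r_n).$$

The loss of $\widetilde S$ is at most one, so $\Omega_n^c$ is negligible.

On $\Omega_n$, for large $n$, the normal equations give

$$(\hat a_j)_{j<M}-\vec a=\Psi^{-1}\xi+(\widehat\Psi^{-1}-\Psi^{-1})\xi+\vec b.$$

Here $\vec b$ is the coefficient vector of the empirical least squares projection of $S-S_M$ on $\Sigma_M$. This projection contracts the empirical norm. The last two terms therefore have mean square, on $\Omega_n$, at most

$$Cn^{-1/5}M/n+C\|S-S_M\|_{L+U}^2\le Cn^{-6/5}M+CM^{-2\alpha}=o(r_n).$$

It suffices to show that

$$\sum_{j\ge0}(1-\lambda_j)^2a_j(S)^2+\sum_{j\le m}\lambda_j^2\operatorname{Var}(\Psi^{-1}\xi)_j\le(1+o(1))r_n.\tag{12}$$

We have $1-\lambda_j\le(j/m)^\alpha\mathbb 1_{j>m/\log n}$, and the series defining $|S_0|_\alpha$ converges. The first sum in (12) is thus at most

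$$\frac{(R+o(1))^2}{(\pi m)^{2\alpha}}=(1+o(1))\frac{Vm}n\,\frac{\alpha}{(\alpha+1)(2\alpha+1)}.\tag{13}$$

For the second sum, note that $g_j=(\Psi^{-1}\vec\varphi)_j$ is the orthogonal projection of $\varphi_j/w$ on $\Sigma_M$ for the norm $\|\cdot\|_{L+U}$. For $j\le m$, the product formula for cosines gives $\varphi_j\Sigma_{M-\lceil m\rceil}\subset\Sigma_M$. Therefore

$$\max_{j\le m}\|g_j-\varphi_j/w\|_{L+U}\le\sqrt2\inf_{g\in\Sigma_{M-\lceil m\rceil}}\|g-1/w\|_{L+U}\longrightarrow0.$$

Using also $\|S-S_0\|_\infty\le1/\log n$, we get, uniformly in $j\le m$,

$$n\operatorname{Var}(\Psi^{-1}\xi)_j=\int\frac{\varphi_j^2S_0(1-S_0)}w+2\iint\varphi_j(l)\varphi_j(u)\frac{S_0(u)(1-S_0(l))}{w(l)w(u)}\,h+o(1).$$

The sum of the two integral terms is bounded. By the Riemann–Lebesgue lemma, it tends to $V$ as $j\to\infty$. The second sum in (12) is thus equivalent to

$$\frac{Vm}n\int_0^1(1-x^\alpha)^2dx=\frac{Vm}n\,\frac{2\alpha^2}{(\alpha+1)(2\alpha+1)}.$$

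Adding (13) gives (12). Since $\widetilde S$ uses only unlinked data, the theorem follows. □

5.4. **Proof of Proposition 1.** We may assume $\varepsilon_0<1$. The following lemma is also used for Theorem 3.

**Lemma 3.** *Under the assumptions of Theorem 2, let $\kappa\ge0$ be integrable and nonincreasing on $(0,\infty)$, and zero on $[1,\infty)$. Suppose that $q(l,u,0)h(l,u)\ge\kappa(u-l)$ on $T$, and put*

$$\mu_j=2\int_0^1(1-\cos(\pi jg))\frac{\kappa(g)}g\,dg.$$

*Then, for every integer $N\ge1$, with $C$ independent of $n,N,q,\kappa$,*

$$\mathcal R_n(q)\le C\Big(N^{-2\alpha}+\frac1n\sum_{j<N}\frac1{1\vee\mu_j}\Big).$$

Take $q=1$ and $\kappa(g)=cg^{\beta-1}\mathbb 1_{g<\varepsilon_0}$. If $\beta<1$, then $\mu_j\ge c'j^{1-\beta}$, and we choose $N\asymp n^{1/(2\alpha+\beta)}$. If $\beta=1$, then $\mu_j\ge c'\log(j+1)$, and we choose $N\asymp(n\log n)^{1/(2\alpha+1)}$. □

**Proof of Lemma 3.** The statistic

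$$\frac1n\sum_i\Big[\frac{Y_i\varphi_j(L_i)}{w(L_i)}+\frac{Z_i\varphi_j(U_i)}{w(U_i)}\Big]$$

is unbiased for $a_j(S)$ and has variance at most $C/n$. We use it when $\mu_j\le1$.

For the other indices, put $k(g)=\kappa(g)/g$ and

$$K(l,u)=k(u-l)+k(u+l)+k(2-u-l)\le3k(u-l).$$

Since $\alpha\ge2$, the functions of $\mathcal S_n$ are uniformly Lipschitz on $(0,1)$. For any Lipschitz $f$, extend $f$ and $\varphi_j$ evenly and with period two. Folding the circle onto $[0,1]$ gives

$$\iint K\,(f(l)-f(u))(\varphi_j(l)-\varphi_j(u))=\frac12\int_0^1k(g)\int_{-1}^1(f(x+g)-f(x))(\varphi_j(x+g)-\varphi_j(x))\,dx\,dg.$$

The right side equals $\mu_ja_j(f)$, because

$$2\varphi_j(x)-\varphi_j(x+g)-\varphi_j(x-g)=2(1-\cos(\pi jg))\varphi_j(x).$$

Taking $f=S$ shows that

$$\check a_j=\frac1{n\mu_j}\sum_iD_i\mathbb 1_{\delta_i=0}\,\frac{K(L_i,U_i)(\varphi_j(L_i)-\varphi_j(U_i))}{q(L_i,U_i,0)\,h(L_i,U_i)}$$

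is unbiased for $a_j(S)$. Where $K>0$, we have $(S(l)-S(u))K/(qh)\le C$. Taking $f=\varphi_j$ then gives $\operatorname{Var}(\check a_j)\le C/(n\mu_j)$.

Estimate the first $N$ coefficients in this way and set the others to zero. The squared bias is at most $CN^{-2\alpha}$. □

5.5. **Proof of Theorem 3.** The three critical costs are of order $n/\log n$, $n/m$ and $n/m^2$.

*Part (i).* Disclosed links can be forgotten, so $\mathcal R_n(q_n)\le\mathcal R_n(0)\sim r_n$. Put $\bar q_n=\mathbb P_{S_0}(D_1=1)$, which tends to zero. It remains to verify (11). Write $g=u-l$.

- For a constant rule and bounded $h$, the integral is at most $C\bar q_n\log n$.
- For a rule depending on $(l,u)$, use $\min(1,mg)^2/g\le m$. The integral is at most $m\bar q_n$.
- For a general rule, (4) gives $\min(1,mg)^2/g\le m^2g\le Cm^2(S_0(l)-S_0(u))$ on the domain of integration. The integral is at most $Cm^2\bar q_n$.

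In each case the bound tends to zero when $n\bar q_n=o(K_n^*)$.

*Part (ii).* Suppose that, for every fixed $\gamma\in(0,1)$,

$$\min_{j\ge\gamma m}\mu_j\longrightarrow\infty.\tag{14}$$

Lemma 3 with $N=\lceil m/\gamma\rceil$ gives $\limsup\mathcal R_n(q_n)/r_n\le C(\gamma^{2\alpha}+\gamma)$. Since $\gamma$ is arbitrary, it suffices to construct rules satisfying (14). We may assume $\varepsilon_0<1$.

In the first family, take $q_n=\min(1/2,K_n/n)$ and $\kappa=c_0q_n\mathbb 1_{(0,\varepsilon_0)}$. Then $\mu_j\ge cq_n\log(j+1)$, and (14) holds.

In the second family, let $\omega_n\to\infty$ with $\omega_n/m\to0$, and take

$$q_n=\frac{c_0}{2h(l,u)}\mathbb 1_{u-l<\omega_n/m},\qquad\kappa=\frac{c_0}2\mathbb 1_{(0,\omega_n/m)}.$$

For large $n$ this rule is at most $1/2$. Its cost is at most $Cn\omega_n/m$. Moreover

$$\mu_j=c_0\int_0^{\pi j\omega_n/m}\frac{1-\cos x}x\,dx,$$

so (14) holds.

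In the third family, multiply the last rule by $\mathbb 1_{\delta=0}$. This leaves $\kappa$ and $\mu_j$ unchanged. Since $S_0$ is Lipschitz, it reduces the cost to at most $Cn\omega_n^2/m^2$.

In the last two cases, the cost is at most $K_n$ if $\omega_n$ grows slowly enough. □
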